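# The Price of Partial Information in Default Contagion: A Three-Halves Law at the Tipping Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a regulator loses by not knowing the financial network on which it intervenes. We consider the directed configuration model with finitely many bank types, let the number $n$ of banks tend to infinity, and take a shock that exceeds a nondegenerate tipping point by a small amount $\delta$. Under partial information, stopping the crisis takes order $\delta n$ interventions. We prove that under complete information the number needed lies between order $\delta^{3/2}n/\log(1/\delta)$ and order $\delta^{3/2}n$. We also find how much information produces this gain. No message of far fewer than $\delta^{3/2}n$ bits changes the leading term of the cost, while a suitable message of far more bits makes the cost $o(\delta)n$. Finally, for $r\le\delta^{-1/2}$, a stress test that looks $r$ rounds ahead divides the cost by order $r$, and this is optimal up to a logarithmic factor.

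**Keywords:** default contagion, configuration model, partial information, tipping point, value of information, stress test.

**Important quantities**

| Minimal budget per bank | What the regulator sees | Theorem |
|---|---|---|
| $b_{\rm par}$ | the links revealed by the contagion | 9.1 |
| $b_{\rm com}$ | the whole network | 9.2 |
| $b_{\rm sig}(R)$ | the revealed links and a signal with at most $e^{Rn}$ values | 9.3 |
| $b_{\rm hor}(r)$ | the links that would be lost within $r$ rounds | 9.4 |

# Part I. Introduction

## 1. Introduction

A regulator facing a cascade of bank defaults seldom knows who has lent to whom. It knows the balance sheets, and it learns of an exposure when the creditor writes the loan down. Amini, Minca and Sulem [3] and Xu [20] model this as the control of a contagion on a random network whose links are revealed one at a time, and they look for the best policy with that information. We ask how much is lost by not seeing the network, and how much of it must be seen to recover the loss.

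We study these questions near a tipping point. In threshold contagion the final fraction of defaults can jump when the shock passes a critical size. If the shock exceeds that size by a small amount $\delta$, the cascade almost dies out. It spends about $\delta^{-1/2}$ rounds in a bottleneck, losing about $\delta n$ loans per round, and then accelerates. Stopping it in the bottleneck saves a positive fraction of all banks, at a cost per bank that vanishes with $\delta$. We show that the exponent of this cost depends on the regulator's information.

Our methodology has two parts. In the bottleneck each lost loan starts a nearly critical branching process of further losses, so only a fraction of order $1/r$ of the lost loans start a chain of length $r$. An informed regulator needs to cover only those, and $r$ can be as large as order $\delta^{-1/2}$.

To show that no policy does much better, we withdraw the interventions and let the cascade resume. A policy that had gained too much would leave a state from which the cascade resumes slowly. It would then fall behind the cascade that was never interrupted, which monotonicity forbids.

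## 2. Relations to previous literature

Amini, Cont and Minca [2] determine the limiting size of the uncontrolled cascade in the configuration model. Interventions under partial information were introduced in [3]. Xu [20] treats heterogeneous degrees and equity levels, and derives intervention times from a limiting control problem. We use his dynamics and also allow unequal exposures. Type-dependent interventions on large random networks are studied in [1, 8]. None of these policies sees a link before the contagion reaches it.

With complete information the problem is one of combinatorial optimization [4, 15], and versions of it are NP-hard [13]. For dense block models, Dasaratha, Venkatesh and Vohra [9] give nearly optimal bailouts based on firm characteristics and block centrality. Ramírez [16] studies the value of network transparency in a different regulatory model. We know of no earlier result on the cost of a fully informed intervention near a tipping point of a sparse random network, or on the amount of information it requires.

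Several ingredients of our proofs are known.

- The representation of a cascade by a process whose law does not depend on the order of exploration goes back to Sellke [19] and Scalia-Tomba [17]; see also [14].
- Angel and Kolesnik [5] combine large deviations with a union bound to bound contagious sets from below. For such sets see also [10, 12, 18].
- Diverging avalanches at a discontinuous threshold are described in [6]. Gao and Molloy [11] analyze the corresponding bottleneck for the $k$-core.

In our problem a direct union bound gives only $\delta^2/\log(1/\delta)$. The comparison of passage times in Proposition 7.3 is what raises this to $\delta^{3/2}/\log(1/\delta)$.

## 3. Contributions

All results assume finitely many types and a nondegenerate tipping point. We first let $n\to\infty$ and then take $\delta$ small.

Our main contribution is that complete information lowers the cost exponent from $1$ to $3/2$. The upper bound comes from an explicit linear-time algorithm. The lower bound holds for every policy, whatever its running time. The two bounds differ by a factor $\log(1/\delta)$, which we do not remove.

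We then describe the transition between the two exponents. Measured in bits, it occurs at order $\delta^{3/2}n$, with no logarithmic gap. Measured by the horizon $r\le\delta^{-1/2}$ of a stress test, the cost per bank is $\delta/r$ up to a logarithmic factor. For the objective of [20], it follows that at intermediate intervention costs the network data are worth a positive fraction of all banks.

Part II sets up the model. Part III develops the two main tools, states the theorems and proves them. Part IV gives an example.

# Part II. Model Description and Dynamics

## 4. Basic setup

Let $\Theta$ be a finite set of types. A type $\theta$ has in degree $i_\theta$, out degree $j_\theta$, initial equity $c_\theta\ge0$ and exposures $w_{\theta,1},\dots,w_{\theta,i_\theta}>0$. Let $\Delta$ bound all degrees. A type is *vulnerable* if $0<c_\theta\le\sum_\alpha w_{\theta,\alpha}$. Let $\bar j$ be the largest out degree of a vulnerable type.

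Each of $n$ nodes (banks) has a type and carries labelled in and out half links. There are $m$ half links of each kind, and they are matched uniformly at random. A link from $v$ to $v'$ is a loan that $v$ owes to $v'$. Its size is the exposure of its in half link, and $v'$ is its *head*. We name a link by its out half link.

For a set $E$ of links, a node is *insolvent under $E$* if its in links in $E$ have total size at least its initial equity. Put

$$F(E)=\{\text{out links of the nodes insolvent under }E\}.$$

The map $F$ is increasing, and $F^s$ denotes its $s$th iterate.

### 4.1. Initial condition

The nodes with zero equity default at time $0$. A link is *hidden* if it leaves a defaulted node and has not yet been revealed.

### 4.2. Dynamics

At each step the following happens.

- A uniformly chosen hidden link is revealed.
- The regulator may *intervene*, which makes this loan good. Otherwise the loan is written down.
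- The head defaults, irreversibly, if its written-down loans have reached its initial equity.

The process ends at the first step $T$ with no hidden link. Thus $T$ is the total out degree of the final default set. Let $IT$ be the number of interventions and $D$ the number of defaults. With unit exposures this is the model of [20].

A random element $U$, independent of the matching, drives the choice of hidden links and any randomization by the regulator. Write $E_k$ for the set of links revealed in the first $k$ steps.

**Definition 4.1 (Information).** Every policy may use the types and $U$.

1. Under *partial information*, the decision at step $k$ may also use the links in $E_k$ and their heads.
2. A *signal policy of rate $R$* consists of at most $e^{Rn}$ partial information policies and a rule that selects one of them. The rule is an arbitrary function of the network and $U$.
3. With *horizon $r$*, the decision at step $k$ may use the links in $F^r(E_k)$ and their heads. These are the loans that would be lost within $r$ rounds if all support were withdrawn.
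4. Under *complete information*, decisions may use the whole network.

# Part III. The Asymptotic Budget Problem

## 5. Assumptions and definitions

**Assumption 1.** The empirical distribution of types converges to $p$ as $n\to\infty$, and $\lambda:=\sum_\theta p_\theta i_\theta=\sum_\theta p_\theta j_\theta>0$.

Let $\varphi_\theta(y)$ be the probability that a node of type $\theta$ is insolvent when each of its in links is lost independently with probability $y$. As in [2, 20], define

$$I(y)=\frac1\lambda\sum_\theta p_\theta j_\theta\varphi_\theta(y),\qquad J(y)=\sum_\theta p_\theta\varphi_\theta(y),\qquad g(y)=I(y)-y.$$

Both $I$ and $J$ are nondecreasing polynomials on $[0,1]$.

**Assumption 2 (Nondegenerate tipping point).** There are a distribution $p^*$ with full support on $\Theta$ and numbers $0<y^*<\bar y<1$ such that the corresponding function $g^*$ satisfies

$$g^*(y^*)=0,\qquad (g^*)''(y^*)>0,\qquad g^*>0\ \text{ on }[0,\bar y]\setminus\{y^*\}.$$

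The distribution $p$ lies in a sufficiently small neighborhood of $p^*$, and its *overshoot*

$$\delta:=\min_{0\le y\le\bar y}g(y)$$

is positive.

The neighborhood and all constants depend only on $\Theta$, $p^*$ and $\bar y$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We write $\eta=\sqrt\delta$, and "whp" means with probability tending to one as $n\to\infty$ with $p$ fixed.

**Lemma 5.1.** *The function $g$ has a unique minimizer $y_0$ on $[0,\bar y]$. As $p\to p^*$, we have $y_0\to y^*$ and $\delta\to0$. There are constants $0<a\le1\le L$ such that, on $[0,\bar y]$,*

$$\delta+a(y-y_0)^2\le g(y)\le\delta+L(y-y_0)^2,\qquad |g'(y)|\le2L|y-y_0|.\tag{5.1}$$

*Moreover, $I'\ge1$ and $g\le2L\delta$ on $[y_0,y_0+\eta]\subset[0,\bar y)$.*

*Proof.* As $p\to p^*$, $g\to g^*$ in $C^2[0,1]$. Hence $g''$ is bounded below by a positive constant on a fixed interval around $y^*$, and $g$ is bounded below by a positive constant on the rest of $[0,\bar y]$. The claims follow from Taylor's formula at $y_0$. ∎

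**Definition 5.2 (Minimal budget).** A policy *stops the crisis with budget $b$* if $T\le\bar ym$ and $IT\le bn$. The minimal budget of a class of policies is the infimum of those $b$ for which some sequence of policies in the class does so whp. For the four classes of Definition 4.1 we write $b_{\rm par}$, $b_{\rm sig}(R)$, $b_{\rm hor}(r)$ and $b_{\rm com}$.

## 6. Dynamics of the default contagion process with interventions

An *exploration* reveals all $m$ links one at a time. It chooses each out half link as a function of $U$ and of what it has already revealed. Given the past, the partner of the chosen half link is uniform among the unmatched in half links. So in every exploration the in half links appear in uniformly random order.

For an exploration, let $E_k$ again denote its first $k$ links, and put

$$N(k)=|F(E_k)|,\qquad X(k)=N(k)-k,\qquad h(k)=\frac{N(k)}m-I\Big(\frac km\Big).$$

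Thus $X(k)/m=g(k/m)+h(k)$. The law of the process $h$ is the same for all explorations.

An exploration is *causal* if it chooses from $F(E_k)\setminus E_k$ whenever that set is nonempty. When a description leaves the next link unspecified, we take the lowest label that respects causality.

If $E_k\subseteq F(E_k)$, the sets $F^s(E_k)$ increase with $s$, and each is known once the previous one has been revealed. To *continue in rounds* from step $k$ is to reveal these sets in turn. In that case

$$|F^{s+1}(E_k)|=N(|F^s(E_k)|).\tag{6.1}$$

A partial information policy defines a causal exploration: follow the contagion up to step $T$, then continue in rounds.

For a set $A$ of nodes, let $\pi_A$ be the partial information policy that intervenes exactly when the head of the revealed link is in $A$.

**Lemma 6.1.** *Run any policy. Let $A$ be its* rescued set, *consisting of the nodes that are insolvent under $E_T$ but have not defaulted. Then*

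$$|A|\le IT,\qquad |F(E_T)|-T\le\bar j\,|A|,\tag{6.2}$$

*and $\pi_A$ has the same final default set on the same network.*

*Proof.* Every node of $A$ is vulnerable and has received an intervention. The set $F(E_T)\setminus E_T$ consists of the out links of $A$. This gives (6.2).

Let $\mathcal D$ and $\mathcal D_A$ be the two final default sets. A node that defaults under $\pi_A$ is outside $A$ and is insolvent under the out links of earlier defaults. By induction on the order of defaults these links lie in $E_T$, so the node is in $\mathcal D$.

Conversely, a node of $\mathcal D$ is outside $A$ and is insolvent under the out links of earlier members of $\mathcal D$. By induction those members lie in $\mathcal D_A$. The node receives no help under $\pi_A$, so it lies in $\mathcal D_A$ too. ∎

## 7. Convergence of the process, uniformly over many policies

**Lemma 7.1.** *There is a constant $C_1$ with the following property. Fix $\rho>0$ and put $\omega(x)=C_1(\sqrt{\rho x}+\rho)$. For all large $n$, any given exploration satisfies*

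$$|h(0)|\le\rho,\qquad |h(k')-h(k)|\le\omega(|k'-k|/m)\quad\text{for all }0\le k,k'\le m\tag{7.1}$$

*with probability at least $1-e^{-2\rho n}$.*

We call an exploration *$\rho$-regular* when (7.1) holds.

*Proof.* Let $I_n$ be the function $I$ of the empirical type distribution. Then $I_n\to I$ uniformly, and $h(0)=I_n(0)-I(0)$.

Fix $k<k'$ and put $y=k/m$, $y'=k'/m$. Color the in half links $1,2,3$ independently, with probabilities $y$, $y'-y$, $1-y'$. Conditioned on having sizes $k$, $k'-k$, $m-k'$, the color classes have the law of the first $k$, the next $k'-k$ and the remaining in half links of the exploration. These sizes are the most likely of at most $(m+1)^2$ possibilities. So the conditioning event has probability at least $(m+1)^{-2}$.

Before conditioning, consider the total out degree of the nodes that are insolvent under colors $1$ and $2$ together, but not under color $1$ alone. It is a sum of independent variables in $[0,\Delta]$, with mean $m(I_n(y')-I_n(y))$. A node contributes only if it has a half link of color $2$, so the variance is at most $\Delta^2m(y'-y)$.

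Apply Bernstein's inequality (Lemma A.1) with $t=3\rho n$, and divide by $m$. After conditioning and summing over $k,k'$, the failure probability is at most $2(m+1)^4e^{-3\rho n}\le e^{-2\rho n}$. For large $n$, the difference $I_n-I$ is absorbed in the term $C_1\rho$. ∎

The same proof applies when nodes are weighted by the indicator of a type instead of their out degree. Since $\rho$ is arbitrary, any single sequence of explorations satisfies, uniformly in $k$,

$$h(k)=o_p(1),\qquad \frac1n\#\{\text{nodes of type $\theta$ insolvent under }E_k\}=p_\theta\varphi_\theta(k/m)+o_p(1).\tag{7.2}$$

Let $u_0=0$ and $u_{s+1}=I(u_s)$. Since $g\ge\delta$ on $[0,\bar y]$, there is a first index $s^*$ with $u_{s^*}>\bar y$.

**Lemma 7.2.** *The event*

$$\mathcal G_n=\big\{|F^s(\emptyset)|\ge(u_s-\delta)m\ \text{ for all }s\le s^*,\ \text{ and }\ |F^{s^*}(\emptyset)|>\bar ym\big\}$$

*holds whp. On $\mathcal G_n$, every causal exploration satisfies $E_k\subsetneq F(E_k)$, and hence $X(k)\ge1$, for all $k\le\bar ym$.*

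*Proof.* Explore in rounds from step $0$. By (6.1) and (7.2), $|F^s(\emptyset)|/m\to u_s$ in probability for each $s$. This proves the first claim.

For the second, suppose that $E_k\subseteq F(E_k)$ and $k\le\bar ym$. If equality held, monotonicity would give $F^{s^*}(\emptyset)\subseteq E_k$, which is impossible on $\mathcal G_n$. So the inclusion is strict, and causality gives $E_{k+1}\subseteq F(E_k)\subseteq F(E_{k+1})$. Induction completes the proof. ∎

In particular, without interventions the crisis is not stopped, whp. The next proposition is the main step in our lower bounds.

**Proposition 7.3.** *There are constants $\kappa_1$ and $C$ with the following property. Fix $0<\rho\le\kappa_1\delta^{3/2}$, and for each $n$ take a family of at most $e^{\rho n}$ causal explorations. Then whp every exploration in the family satisfies*

$$X(k)\ge\big(\delta-C\delta^{1/2}\rho^{1/3}\big)m\qquad\text{for all }k\le\bar ym.$$

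Lemma 7.1 alone gives an error of order $\sqrt\rho$, which is useful only for $\rho$ below order $\delta^2$. The proposition reaches order $\delta^{3/2}$. Its proof is in Section 10.1.

## 8. A stress test policy

Put $k_1=\lfloor y_0m\rfloor$ and $r_0=\lfloor1/(2L\eta)\rfloor$. Let $1\le r\le r_0$.

**Algorithm 1.**

1. Do not intervene during the first $k_1$ steps. (Whp the process is still running.)
2. Compute $H_s=F^s(E_{k_1})$ for $0\le s\le r$. Let $W_s$ be the set of nodes that are insolvent under $H_s$ but not under $H_0$.
3. Call a currently hidden link *dangerous* if its head starts a directed walk $v_1\to\dots\to v_r$ with $v_s\in W_s$ for every $s$.
4. Intervene on each dangerous link when it is revealed, and on no other link.

The links leaving $W_s$ lie in $H_{s+1}$, so this policy has horizon $r$.

**Proposition 8.1.** *There is a constant $C_2\ge2\lambda$ such that the following statements hold whp.*

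1. *The number of dangerous links is at most $C_2\delta n/r$.*
2. *Let $S$ be any set of links hidden at step $k_1$ that contains the dangerous ones. If the regulator intervenes exactly on $S$, then every node that defaults is insolvent under $H_r$, and $T\le|H_r|\le\bar ym$.*

The proof is in Section 10.2. It also shows that $|H_r\setminus H_0|=O(\delta rn)$ whp. The dangerous links can be found by $r$ backward passes through $W_r$, so the running time is $O(n+\delta r^2n)=O(n)$.

## 9. Main results

Assumptions 1 and 2 are in force throughout. For each lower bound below, the proof shows more: with any smaller budget, the probability of stopping the crisis tends to zero.

### 9.1. Contagion process under partial information

We begin with the benchmark. The policy attaining it follows the prescription of [20]: intervene late, and on banks of large out degree.

**Theorem 9.1.**
$$\frac{\lambda\delta}{\bar j}\le b_{\rm par}\le\frac{\lambda\delta}{\bar j}+C\delta^2.$$

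### 9.2. Contagion process with network information

**Theorem 9.2 (Three-halves law).**
$$\kappa\,\frac{\delta^{3/2}}{\log(1/\delta)}\le b_{\rm com}\le C\delta^{3/2}.$$
*The upper bound is attained by Algorithm 1 with $r=r_0$.*

**Theorem 9.3 (Information threshold).** *For every $R>0$,*
$$\frac{\lambda\delta}{\bar j}\left(1-C\Big(\frac R{\delta^{3/2}}\Big)^{1/3}\right)\le b_{\rm sig}(R)\le C\delta\exp\Big(-\frac{\kappa R}{\delta^{3/2}}\Big)+C\delta^{3/2}.$$
*In particular, as $p\to p^*$, the ratio $b_{\rm sig}(R)/b_{\rm par}$ tends to $1$ if $R/\delta^{3/2}\to0$, and to $0$ if $R/\delta^{3/2}\to\infty$.*

**Theorem 9.4 (Stress tests).** *For every integer $1\le r\le\delta^{-1/2}$,*
$$\kappa\,\frac{\delta}{r\log(1/\delta)}\le b_{\rm hor}(r)\le C\,\frac\delta r.$$

We now return to the objective of [20]. For an intervention cost $K\ge1$, let $V_n^{\rm par}$ and $V_n^{\rm com}$ be the infima of $\mathbb E(K\cdot IT+D)/n$ under partial and under complete information.

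**Corollary 9.5.** *If $K\delta\ge2\bar j/\lambda$, then*
$$\liminf_n V_n^{\rm par}\ge J(\bar y),\qquad \limsup_n V_n^{\rm com}\le J(y_0)+C(\delta^{1/2}+K\delta^{3/2}).$$

Thus, when $\delta^{-1}\ll K\ll\delta^{-3/2}$, the gap between the two values stays bounded away from zero as $p\to p^*$.

### 9.3. Discussion and summary

1. The two regulators choose banks differently. The uninformed one protects banks with many creditors. The informed one covers loans that start long chains of defaults.
2. Most of the network need not be seen. Beyond the links already revealed, Algorithm 1 inspects a fraction $O(\sqrt\delta)$ of all links.
3. The lower bound in Theorem 9.3 covers every kind of message, including one designed by an informant with unlimited computing power.
4. The lower bound in Theorem 9.2 uses only the size of the rescued set. It therefore also bounds the number of initially solvent banks that must receive capital, in any amounts and at any times.

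## 10. Proofs

### 10.1. Proof of Proposition 7.3

Take $\kappa_1=(a/(16L))^3$, and put $x=\delta\rho^{-1/3}$ and $\varepsilon=\delta^{1/2}\rho^{1/3}$. Then

$$x\ge\frac{16L\eta}{a}\ge\eta,\qquad \frac{\delta^{3/2}}x=\sqrt{\rho x}=\varepsilon,\qquad \rho\le\rho^{2/3}\le\varepsilon.\tag{10.1}$$

Let $k_0=\lfloor(y_0-x)m\rfloor$ if $x<y_0$, and $k_0=0$ otherwise.

Give each exploration in the family a *companion*, which follows it up to step $k_0$ and then continues in rounds. By Lemmas 7.1 and 7.2, whp $\mathcal G_n$ holds and all of these at most $2e^{\rho n}$ explorations are $\rho$-regular. We work on this event, so the rest of the argument is deterministic.

Fix an exploration in the family. We claim that

$$h(k_0)\ge-C\varepsilon.\tag{10.2}$$

If $x\ge y_0$, this follows from $|h(0)|\le\rho$. So assume $x<y_0$.

*Step 1: the uninterrupted cascade.* Let $t$ be the first index with $u_t\ge y_0-x$. Put $d_s=y_0-u_s$. By (5.1), $d_{s+1}\le d_s-ad_s^2$ for $s<t$. Hence $1/d_{s+1}\ge1/d_s+a$ whenever $s+1<t$. Since $1/d_0\ge a$ and $d_{t-1}>x$, we obtain $t\le1/(ax)$.

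Put $\ell=\lfloor1/(8L\eta)\rfloor$. For small $\delta$, (10.1) gives

$$t\le\frac1{ax}\le\frac1{16L\eta}\le\ell.\tag{10.3}$$

Let $s_1$ be the first index with $u_{s_1}\ge y_0+\delta$. Then $u_{s_1}\le I(y_0+\delta)\le y_0+3\delta$. On $[y_0,y_0+\eta]$ each iteration adds at most $2L\delta$, and $3\delta+4L\delta\ell\le\eta$. Therefore

$$y_0+\delta\le u_s\le y_0+\eta,\qquad u_{s+1}-u_s\le2L\delta\qquad(s_1\le s\le s_1+2\ell).\tag{10.4}$$

In particular, $s_1+2\ell<s^*$.

*Step 2: the resumed cascade.* Put $\gamma=-h(k_0)-\omega(3x)$. Since $\omega(3x)\le C\varepsilon$, it suffices to show that $\gamma\le C\varepsilon$. We may assume $\gamma>0$.

The companion has the same value of $h(k_0)$ and is $\rho$-regular. So, for the companion,

$$N(k)/m\le I(k/m)-\gamma\qquad\text{for }k_0\le k\le(y_0+\eta)m.\tag{10.5}$$

Let $z_s=|F^s(E_{k_0})|/m$. This sequence is nondecreasing by Lemma 7.2. By (6.1) and (10.5),

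$$z_{s+1}\le I(z_s)-\gamma\qquad\text{whenever }z_s\le y_0+\eta.$$

We have $z_0\le u_t$, and $I$ is nondecreasing. Induction, using (10.3) and (10.4), gives

$$z_s\le u_{s+t}\le y_0+\eta\qquad(s\le s_1+\ell).\tag{10.6}$$

On the other hand, $F^s(E_{k_0})\supseteq F^s(\emptyset)$. So on $\mathcal G_n$,

$$z_s\ge u_s-\delta\qquad(s\le s^*).\tag{10.7}$$

*Step 3: comparison.* For $s_1\le s<s_1+\ell$, both $z_s$ and $u_{s+t}$ lie in $[y_0,y_0+\eta]$, where $I'\ge1$. Hence

$$u_{s+1+t}-z_{s+1}\ge I(u_{s+t})-I(z_s)+\gamma\ge(u_{s+t}-z_s)+\gamma.$$

Sum over these $s$, and put $s_2=s_1+\ell$. By (10.6), (10.7) and (10.4),

$$\ell\gamma\le u_{s_2+t}-z_{s_2}\le u_{s_2+t}-u_{s_2}+\delta\le(2Lt+1)\delta\le C\delta/x.$$

Since $1/\ell\le16L\eta$, we get $\gamma\le C\delta^{3/2}/x=C\varepsilon$. This proves (10.2).

*Step 4: conclusion.* Return to the original exploration. Let $k\le\bar ym$ and $d=|k/m-y_0|$. Then $|k-k_0|/m\le d+2x$. By (5.1), (7.1) and (10.2),

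$$\frac{X(k)}m\ge\delta+ad^2+h(k_0)-\omega(d+2x)\ge\delta-C\varepsilon+ad^2-C_1\sqrt{\rho d}.$$

For all $d\ge0$ we have $ad^2-C_1\sqrt{\rho d}\ge-C\rho^{2/3}\ge-C\varepsilon$. ∎

### 10.2. Proof of Proposition 8.1

Put $y_{s+1}=I(y_s)$, starting from $y_0$. By Lemma 5.1,

$$y_0\le y_s\le y_0+2L\delta s\le y_0+\eta\qquad(s\le r_0).\tag{10.8}$$

Continue in rounds from step $k_1$. By (6.1) and (7.2), $|H_s|/m\to y_s$ in probability. In particular, $|H_r|\le\bar ym$ whp, and the number of hidden links is $|H_1\setminus H_0|=(\delta+o_p(1))m$.

*Proof of (2).* Put $W_0'=\emptyset$. For $s\ge1$, let $H_s'$ consist of $H_1\setminus S$ and the out links of $W'_{s-1}$. Let $W_s'$ be the set of nodes insolvent under $H_s'$ but not under $H_0$. By induction, the sets $W_s'$ increase and $W_s'\subseteq W_s$.

For $s\ge2$, a node of $W_s'\setminus W'_{s-1}$ has an in link from $W'_{s-1}\setminus W'_{s-2}$. A node of $W_1'$ has a hidden in link outside $S$. So, tracing back from a node of $W_r'\setminus W'_{r-1}$, we would find a dangerous link outside $S$. It follows that $W_r'=W'_{r-1}$.

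Now use induction on the order of the defaults after step $k_1$. All written-down links of such a node lie in $H_r'$, so the node belongs to $W_r'=W'_{r-1}\subseteq W_{r-1}$. The out links of all defaulted nodes therefore lie in $H_r$. This proves (2).

*Proof of (1).* Call a link $f\notin H_0$ *open* if its head is insolvent under $H_r\cup\{f\}$ but not under $H_0$. Every link outside $H_0$ that enters $W_r$ is open. So a dangerous link is the first of $r$ consecutive open links. This property depends on a neighborhood of the link whose size is bounded as $n\to\infty$.

*The local limit.* Condition on the first $k_1$ steps. The remaining half links are matched uniformly. The revealed in half links form a uniform subset of size $k_1$. So the empirical law of a node's type and revealed in half links converges in probability to the following: type $\theta$ has probability $p_\theta$, and each in half link is revealed independently with probability $y_0$.

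Expose the neighborhood of a hidden link one link at a time. Only boundedly many links are exposed. Hence whp no node is met twice, and the successive draws are asymptotically independent. The limit is a random tree, generated as follows.

- Following an unmatched out half link, we reach the $\alpha$th in half link of a node of type $\theta$ with probability $p_\theta/\lambda$. Each other in half link of this node is revealed independently with probability $y_0$.
- Following an unrevealed in half link backward, we find a hidden link with probability $\delta/(1-y_0)$. Otherwise we reach a node that has not defaulted, drawn with bias proportional to its out degree.

Whether a link lies in $H_s$ is decided by following it backward. In the tree, the other in links of a newly reached node therefore lie in $H_s$ independently, each with probability $y_s$. Indeed, this holds for $s=0$. If it holds for $s$, then the probability for $s+1$ is

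$$y_0+\delta+\frac1\lambda\sum_\theta p_\theta j_\theta\big(\varphi_\theta(y_s)-\varphi_\theta(y_0)\big)=I(y_s)=y_{s+1}.$$

Whether $f$ is open depends only on the type of its head, the in half link that $f$ uses, and the head's other in links. For different links in the forward tree, these data involve disjoint parts of the tree. So the open links generate a Galton–Watson process. Its offspring number $\xi$ is the out degree of the head if the link is open, and $0$ otherwise.

*The mean.* Replace $H_r$ by $H_0$ in the definition of openness. The link is then open exactly when it is pivotal for the insolvency of its head. Differentiating in each coordinate shows that $\varphi'_\theta(y_0)$ is the sum over $\alpha$ of the probabilities that $\alpha$ is pivotal. The mean offspring number would thus be $I'(y_0)=1$.

The replacement matters only if another in link of the head lies in $H_r\setminus H_0$. By (10.8), the true mean $\mu=\mathbb E\xi$ satisfies

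$$1\le\mu\le1+\Delta^2(y_r-y_0)\le1+C\delta r.$$

Since $\delta r^2\le1$, we have $\mu^r\le C$.

*Nondegeneracy.* Some type has an exposure $w_{\theta,\alpha}<c_\theta$. Otherwise every $\varphi_\theta$ would be constant or equal to $1-(1-y)^{i_\theta}$, and $g^*$ would be concave, contrary to Assumption 2.

With probability at least $(p_\theta/\lambda)(1-\bar y)^\Delta$, a link arrives at this half link and no other in link of its head lies in $H_r$. Such a link is not open. Hence $\mathbb P(\xi=0)\ge\kappa$. Now

$$1\le\mu\le1-\mathbb P(\xi=0)+\Delta\,\mathbb P(\xi\ge2),$$

so $\mathbb P(\xi\ge2)\ge\kappa_2$ for a constant $\kappa_2>0$.

*Survival.* We use the usual argument for Kolmogorov's estimate. Let $q_s$ be the probability that the root is the first of $s$ consecutive open links. For $q\in[0,1]$ we have $1-(1-q)^\xi\le\xi q-q^2\mathbf 1_{\{\xi\ge2\}}$. Therefore

$$q_{s+1}=\mathbb E\big[1-(1-q_s)^\xi\big]\le\mu q_s-\kappa_2q_s^2\qquad(s\ge1).$$

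Taking reciprocals gives $\mu^{s+1}/q_{s+1}\ge\mu^s/q_s+\kappa_2$. Hence

$$q_r\le\frac{\mu^r}{1+\kappa_2(r-1)}\le\frac Cr.$$

The neighborhoods of two distinct hidden links converge in the same way to two independent trees. By Chebyshev's inequality, the number of hidden links that start $r$ consecutive open links is $(\delta q_r+o_p(1))m$. This proves (1). ∎

### 10.3. Proof of Theorem 9.1

For a partial information policy, (7.2) gives $X(k)\ge(\delta-o_p(1))m$ uniformly in $k\le\bar ym$. If $T\le\bar ym$, then (6.2) gives $\bar j\cdot IT\ge(\delta-o_p(1))m$. This is the lower bound.

For the upper bound, do nothing up to step $k_1$. Afterwards, intervene exactly when a node of out degree $\bar j$ would otherwise default. Let $Y(k)$ count the nodes of out degree $\bar j$ that are insolvent under $E_k$ but not under $E_{k_1}$. For $k_1\le k\le T$, the number of hidden links is $X(k)-\bar jY(k)$. By (7.2),

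$$\frac{Y(k)}n=\sum_{\theta:\,j_\theta=\bar j}p_\theta\big(\varphi_\theta(k/m)-\varphi_\theta(y_0)\big)+o_p(1).$$

A vulnerable type has $\varphi_\theta'>0$ on $(0,1)$. So the sum is at least $\kappa(k/m-y_0)$ when $k/m$ is above and near $y_0$.

By (5.1), for a large constant $C_3$ the quantity $X(k)-\bar jY(k)$ is whp negative at $k_2=\lfloor(y_0+C_3\delta)m\rfloor$. Hence $k_1\le T<k_2$ whp, and

$$\bar jY(T)=X(T)\le(\delta+C\delta^2)m.$$

Every node that receives an intervention is counted in $Y(T)$. A node that receives more than one has at least two in links revealed between steps $k_1$ and $k_2$. The in half links revealed in this period form a uniform subset of density $C_3\delta+o(1)$. By Chebyshev's inequality there are whp at most $C\delta^2n$ such nodes, and each receives at most $\Delta$ interventions. Thus $IT\le(\lambda\delta/\bar j+C\delta^2)n$ whp. ∎

### 10.4. Proof of Theorem 9.2

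The upper bound is Proposition 8.1 with $r=r_0$.

For the lower bound, let $b=\sigma\delta^{3/2}/\log(1/\delta)$, where $\sigma\in(0,1)$ is a small constant. The number of node sets $A$ with $|A|\le bn$ is at most $e^{\rho n}$, where

$$\rho=b\log(e/b)\le\sigma'\delta^{3/2},\qquad \sigma':=\sigma\big(4+\log(1/\sigma)\big).$$

Note that $\sigma'\to0$ as $\sigma\to0$. Apply Proposition 7.3 to the explorations of the policies $\pi_A$ with $|A|\le bn$. If $\sigma$ is small enough, then whp all of them satisfy $X(k)\ge\delta m/2$ for all $k\le\bar ym$.

Suppose that, on this event, some policy stops the crisis with budget $b$. By Lemma 6.1, its rescued set $A$ has at most $bn$ nodes, and $\pi_A$ ends with the same set $E_T$. Then

$$\delta m/2\le|F(E_T)|-T\le\bar jbn,$$

which is false for small $\delta$. ∎

### 10.5. Proof of Theorem 9.3

If $R\le\kappa_1\delta^{3/2}$, apply Proposition 7.3 with $\rho=R$ to the policies among which the signal selects. Its conclusion holds for all of them at once, and so for the selected one. The lower bound follows from (6.2). If $R>\kappa_1\delta^{3/2}$, the lower bound is trivial once $C\ge\kappa_1^{-1/3}$.

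For the upper bound, take $r=r_0$ and put $\beta=C_2\delta/r_0$, which is of order $\delta^{3/2}$. If $R<\beta$, the bound follows from Theorem 9.1. Otherwise put

$$t=\lceil r_0e^{1-R/\beta}\rceil\in[1,r_0].$$

Do not intervene up to step $k_1$. List the links hidden at that step by label, and cut the list into blocks of length $t$, the last one possibly shorter. The regulator can do this under partial information. Since $C_2\ge2\lambda$, whp there are at most $\beta nr_0/t$ blocks. By Proposition 8.1, whp at most $\beta n$ of them contain a dangerous link.

The signal is the set of indices of those blocks, or the empty set if either bound fails. It takes at most $(er_0/t)^{\beta n}\le e^{Rn}$ values. The regulator intervenes on all links in the indicated blocks. By Proposition 8.1(2), this stops the crisis whp, with budget

$$t\beta\le eC_2\delta e^{-R/\beta}+\beta.\qquad∎$$

### 10.6. Proof of Theorem 9.4

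The upper bound is Proposition 8.1, used with horizon $\min(r,r_0)$.

For the lower bound, let $b=\sigma\delta/(r\log(1/\delta))$ and $\rho=b\log(e/b)$, with $\sigma$ and $\sigma'$ as in Section 10.4. Since $r\le\delta^{-1/2}$,

$$\rho\le\sigma'\delta/r,\qquad \rho r^3\le\sigma'.\tag{10.9}$$

Fix a policy of horizon $r$. Let $E_T$ be its final set of revealed links, and put

$$\nu_s=|F^s(E_T)|/m,\qquad \chi_s=\nu_{s+1}-\nu_s.$$

We estimate $\chi_r$ with two different explorations.

*First estimate.* At each step $k$ of the contagion, expose the links not yet seen in $E_k,F(E_k),\dots,F^r(E_k)$, in this order. This is an exploration, because the policy uses only links that have been exposed. When the contagion ends, the exposed set is exactly $F^r(E_T)$. By (7.2), whp

$$\nu_r\le\bar y\quad\Longrightarrow\quad\chi_r=g(\nu_r)+o_p(1)\ge\tfrac34\delta.\tag{10.10}$$

*Second estimate.* Whp $\mathcal G_n$ holds and the explorations of all $\pi_A$ with $|A|\le bn$ are $\rho$-regular. Suppose that, on this event, our policy stops the crisis with budget $b$. Use the exploration of $\pi_A$, where $A$ is the rescued set. By Lemma 6.1 and (6.1), this exploration satisfies

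$$\chi_s=g(\nu_s)+h(m\nu_s),\qquad \chi_0\le Cb\le C\rho.$$

Lemma 7.2 gives $X(k_1)\ge1$, and so $h(k_1)\ge-\delta-o(1)$. Put $d=|\nu_0-y_0|$. By (5.1) and regularity,

$$C\rho\ge\chi_0\ge ad^2-\omega(d)-o(1).$$

Hence $d\le C\rho^{1/3}$.

Let $\bar\chi=Q\rho r$, where $Q$ is a large constant. We show by induction that $\chi_s\le\bar\chi$ for $0\le s\le r$. Suppose this holds for all indices below $s$, and put $e_s=\nu_s-\nu_0$. Then $e_s\le r\bar\chi\le Q\sigma'\eta$. Since $d\le C\delta^{1/3}$, we have $\nu_s\le\bar y$ for small $\delta$. By (5.1) and regularity,

$$\chi_s\le\chi_0+2L(d+e_s)e_s+\omega(e_s).$$

Divide by $\bar\chi$ and use (10.9):

$$\frac{\chi_s}{\bar\chi}\le\frac CQ+C\big(\rho^{1/3}r+Q\rho r^3\big)+\frac C{\sqrt Q}\le\frac C{\sqrt Q}+C\big((\sigma')^{1/3}+Q\sigma'\big).$$

Choose $Q$ large and then $\sigma$ small, so that the right side is at most $1$ and $Q\sigma'\le1/2$. This completes the induction.

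We conclude that $\nu_r\le\bar y$ and $\chi_r\le Q\rho r\le\delta/2$, which contradicts (10.10). So the probability of stopping the crisis with budget $b$ tends to zero. ∎

### 10.7. Proof of Corollary 9.5

Take any sequence of partial information policies. By Section 10.3, whp either $T>\bar ym$ or $K\cdot IT/n\ge K\lambda\delta/(2\bar j)\ge1\ge J(\bar y)$. In the first case, every node insolvent under $E_{\lfloor\bar ym\rfloor}$ has defaulted or has received an intervention. Then $D+IT\ge(J(\bar y)-o_p(1))n$ by (7.2). Since $K\ge1$, the first inequality follows.

Under complete information, use Algorithm 1 with $r=r_0$, but do nothing if there are more than $C_2\delta n/r_0$ dangerous links. Then $IT\le C\delta^{3/2}n$ always. By Proposition 8.1(2), (7.2) and (10.8), whp

$$D/n\le J(y_{r_0})+o_p(1)\le J(y_0)+C\eta.$$

Since $D\le n$, we may take expectations. ∎

# Part IV. An Example

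## 11. A regular network

Let every bank have three debtors and three creditors, with unit exposures. A fraction $q$ of the banks default initially, and the others have equity $2$. Then

$$I(y)=J(y)=q+(1-q)(3y^2-2y^3).$$

At $q=1/9$,

$$g^*(y)=\tfrac{16}9\big(y-\tfrac14\big)^2(1-y).$$

So Assumption 2 holds with $y^*=1/4$ and any $\bar y\in(1/4,1)$, for $q$ slightly above $1/9$. As $q$ crosses $1/9$, the limiting fraction of defaults without interventions jumps from $1/4$ to $1$. The overshoot satisfies $\delta\sim\frac{27}{32}(q-\frac19)$, and $\lambda=\bar j=3$. As $q\downarrow1/9$, our theorems give

$$b_{\rm par}\sim\tfrac{27}{32}\big(q-\tfrac19\big),\qquad b_{\rm com}=\big(q-\tfrac19\big)^{3/2+o(1)}.$$

All initially solvent banks have the same balance sheet here. The whole gain comes from knowing the links.

# Part V. Summary

For a large configuration model with finitely many types, just beyond a nondegenerate tipping point, we have shown that information changes the exponent of the cost of stopping a crisis. The cost per bank is of order $\delta$ under partial information and $\delta^{3/2+o(1)}$ under complete information. The gain begins at order $\delta^{3/2}n$ bits, and a stress test with horizon of order $\delta^{-1/2}$ attains the optimal exponent.

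We have not determined the logarithmic factors in Theorems 9.2 and 9.4. We also do not treat unbounded degrees, degenerate tipping points, or overshoots that shrink with $n$.

# Appendix. Bernstein's inequality

**Lemma A.1** ([7, Chapter 2]). *Let $S$ be a finite sum of independent random variables with values in $[0,\Delta]$, and suppose that $\operatorname{Var}S\le V$. Then for every $t>0$,*

$$\mathbb P\big(|S-\mathbb ES|>\sqrt{2Vt}+\Delta t\big)\le2e^{-t}.$$
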